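# Simultaneous Arrival with an Uncooperative Robot under Curvature and Constant-Speed Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simultaneous arrival laws normally assume that every robot obeys them. We ask whether a follower can reach its target at exactly the instant at which a freely steering leader reaches its own. Both robots have constant speeds, bounded turn rates, fixed targets and free terminal headings, and the follower observes the leader exactly and without delay. Let $\kappa$ be the follower's maximum turn rate divided by the leader's. If $\kappa<1$, the task is impossible from every initial state. If $\kappa=1$, it is possible if and only if the follower starts as an exact copy of the leader, up to scaling by speed, rigid motion and reflection. If $\kappa>1$, let $\bar T$ be the mean of the two minimum times-to-go, in units of the leader's inverse turn rate. When $\bar T$ is large and the follower's minimum time does not exceed the leader's, an advantage $\kappa-1$ of order $\bar T^{\gamma^2}e^{-\gamma^{5/2}\bar T}$ suffices, where $\gamma$ is the golden ratio. The same order is necessary whenever the follower's minimum time is shorter by at least an absolute constant.

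## I. Introduction

A constant-speed robot can adjust its arrival time only by steering. In a team, one member may stop steering for the common schedule because it is piloted by a person, is avoiding a collision, or has aborted its approach. The others must then stay ready for its earliest possible arrival, yet never commit to an arrival that it may still postpone.

Existing work on simultaneous arrival follows three main lines. Planning methods determine which path lengths a Dubins vehicle can realize [2], [3]. Two-stage guidance first equalizes ranges and bearings and then applies the same law on every vehicle [4]. Time-to-go methods synchronize the remaining flight times, often by max-consensus [5]–[8]. The closest work is that of Xiao, Lu, Yao, Liu and Wang [1]. They call the Dubins minimum time the *virtual time*, show that it increases with the bearing outside the turning circles, and invert this dependence to match the largest neighboring value. These results concern a prescribed arrival time or robots that all execute the protocol.

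Arbitrary opponents are studied in pursuit games [9]–[11]. Cockayne [9] showed that capture from all initial states requires a strictly larger speed and at least equal lateral acceleration. A pursuer may, however, capture at any moment. Here the opponent selects the moment, and being early is also a failure. To our knowledge, this game has not been studied.

**Contributions:** 1) We construct a law that, from sufficiently long range, guarantees exact simultaneous arrival with an exponentially small turn-rate advantage, provided that the follower's virtual time does not exceed the leader's (Theorem 2). It builds on the desired bearing of [1] and the match-then-copy idea of [4]. 2) We prove that this advantage is optimal up to a constant factor when the follower has a sufficiently large constant head start (Theorem 3). 3) We solve the game for all initial states when the follower has no advantage (Theorems 4 and 5).

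**Notations:** We write $x_+=\max\{x,0\}$ and
$$\gamma=\frac{1+\sqrt5}{2},\qquad \phi^*=\arccos\frac1\gamma\approx51.8^\circ,\qquad \Lambda(R)=R^{\gamma^2}e^{-\gamma^{5/2}R}.$$
Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between occurrences. Differential relations hold almost everywhere.

## II. Preliminaries and Problem Formulation

Robot $i\in\{L,F\}$ moves in the plane with constant speed $v_i$ and a measurable turn rate bounded by $\bar\omega_i$. Its position is $\boldsymbol p_i$ and its fixed target is $\boldsymbol p_i^d$. Collisions are not modeled. Take $1/\bar\omega_L$ as the unit of time, and put
$$\kappa=\bar\omega_F/\bar\omega_L=1+\epsilon,\qquad r_i=\bar\omega_L\|\boldsymbol p_i^d-\boldsymbol p_i\|/v_i .$$
Let $\phi_i\in[0,\pi]$ be the unsigned angle between the heading and the direction to the target. The state $\zeta_i=(r_i,\phi_i)$, with $r_i>0$, satisfies
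$$\dot r_i=-\cos\phi_i,\qquad \dot\phi_i=\frac{\sin\phi_i}{r_i}-u_i,\qquad |u_L|\le1,\quad |u_F|\le\kappa. \tag{1}$$
Conversely, every solution of (1) with $\phi_i\in[0,\pi]$ can be flown. A robot *turns in* if $u_i>0$ and *turns out* if $u_i<0$. Its arrival time $\tau_i\in(0,\infty]$ is the first time at which $r_i=0$. Throughout,
$$g=r_L-r_F,\qquad d=\phi_F-\phi_L,\qquad\text{so that}\quad \dot g=\cos\phi_F-\cos\phi_L .$$

A *strategy* assigns a follower trajectory to each leader trajectory without anticipation [12]: if two leader trajectories agree on $[0,t]$, so do the responses.

**Problem 1.** Given the initial pair $(\zeta_L,\zeta_F)$, find a strategy such that $\tau_F=\tau_L$ for every leader trajectory. If one exists, the pair and the strategy are called *winning*.

Every pair reached under a winning strategy before arrival is winning. In a winning pair, every arrival time available to the leader is available to the follower. If $\kappa\ge1$ and $\zeta_F=\zeta_L$, the follower wins by copying.

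**Definition 1** (Two maneuvers). To *retreat*, a robot with $r<4$ first flies straight until $r=4$, preceded by a brief turn if $\phi=0$ so that it misses the target. Once $r\ge4$, it applies $u=-1$ until $\phi=\pi$ and then flies radially outward. It never meets the target, and the radial leg begins within $12$ time units.

To *spiral* from a state with $0<\phi<\pi/2$ and $r\geq2\sin\phi$, a robot holds $\phi$ constant until $r=2\sin\phi$. This requires only $u=\sin\phi/r\le1/2$.

## III. Simultaneous Arrival with an Uncooperative Leader

### A. Virtual Time Variable

Let $T(r,\phi)$ be the minimum time to the target with $|u|\le1$. With $|u|\le\kappa$, the minimum time is $T^{(\kappa)}(r,\phi)=T(\kappa r,\phi)/\kappa$. The virtual times are
$$T_L=T(\zeta_L),\qquad T_F=T^{(\kappa)}(\zeta_F),$$
and $\bar T$ denotes the initial value of $(T_L+T_F)/2$. Every winning pair satisfies $T_F\le T_L$.

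If $r\ge2\sin\phi$, the target is reached by turning in at unit rate through an angle $a\in[0,2\pi)$ and then flying straight for a time $b$, where
$$re^{\mathrm i\phi}=\mathrm i+(b-\mathrm i)e^{\mathrm ia},\qquad b^2=r^2-2r\sin\phi. \tag{2}$$
We use the classical fact that this path is shortest when $r>2$ [13], [1]. There $T=a+b\le r+2\pi$. Consequently, $r\le T^{(\kappa)}\le T\le r+C$ at all states when $\kappa\ge1$.

Put $\chi=a-\phi$. Equation (2) and its differential give
$$r\sin\chi=1-\cos a,\qquad r\cos\chi=b+\sin a,\qquad e^{-\mathrm i\chi}(\mathrm dr+\mathrm ir\,\mathrm d\phi)=\mathrm d(a+b)+\mathrm ib\,\mathrm da .$$
Thus $a$ is nonincreasing in $r$. For $r>2$, continuity from $\phi=0$ gives $0\le\chi<\pi/2$. Hence $a$ is increasing in $\phi$, and
$$\partial_rT=\cos\chi\in\Big[1-\frac4{r^2},\,1\Big],\qquad \partial_\phi T=1-\cos a,\qquad \dot T=-1+(1-u)(1-\cos a). \tag{3}$$
For $0<\phi\le\pi/2$ we have $a=2\phi$ at $r=2\sin\phi$. Therefore
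$$0<\chi\le\phi\quad\text{and}\quad a\le\pi\qquad(0<\phi\le\pi/2,\ r\ge2\sin\phi). \tag{4}$$
Expanding $\cos(\phi+\chi)$ and using $1-\cos\chi\le\sin^2\chi\le2(1-\cos a)/r^2$, we obtain
$$\partial_\phi T=\frac{1-\cos\phi}{1-\sin\phi/r+\vartheta}\le C\phi^2,\qquad|\vartheta|\le\frac2{r^2}\qquad(r\ge3). \tag{5}$$
Finally, $\partial_\kappa T^{(\kappa)}=(\sin a-a)/\kappa^2$, with $a$ evaluated at $(\kappa r,\phi)$. Hence
$$T^{(\kappa)}\ge T-2\pi\epsilon\qquad(r>2,\ \kappa\ge1). \tag{6}$$

The quantity $K=\partial_\phi T/\sin\phi$ is the virtual time that a robot pays per unit of closing speed given up. Set $M(r)=\sup_{0<\phi<\pi/2}K(r,\phi)\cos\phi$.

**Theorem 1** (Convexity). *For $r>2$, $K(r,\cdot)$ is nondecreasing on $(0,\pi)$; that is, $T$ is convex in $\cos\phi$. For $r\ge3$, both $1/M(r)$ and $1/(K(r,\phi^*)\cos\phi^*)$ equal*
$$\gamma^{5/2}-\gamma^2/r+O(r^{-2}).$$

*Proof.* By (2) and (3),
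$$K=\frac{1-\cos a}{\sin\phi}=\frac{r}{1+b\cot(a/2)}>0 .$$
Let $\phi$ increase. While $\phi\le\pi/2$, both $b$ and $\cot(a/2)$ are nonnegative and decreasing. While $\phi\ge\pi/2$ and $a\le\pi$, $1-\cos a$ increases and $\sin\phi$ decreases. While $a\ge\pi$, $b$ increases and $\cot(a/2)$ is nonpositive and decreasing. In each range, $K$ is nondecreasing.

By (5), $K\cos\phi=f(\phi)(1+\sin\phi/r+O(r^{-2}))$ uniformly on $(0,\pi/2)$. Here, with $x=\cos\phi$,
$$f=x\sqrt{\frac{1-x}{1+x}},\qquad \frac{\mathrm d\ln f}{\mathrm dx}=\frac1x-\frac1{1-x^2}.$$
So $f$ has a unique, nondegenerate maximum where $x^2+x=1$, that is, at $\phi^*$. There $f=\gamma^{-5/2}$ and $\sin\phi^*=\gamma^{-1/2}$. Since $f(\phi)\le f(\phi^*)-c(\phi-\phi^*)^2$, the supremum $M(r)$ exceeds the value at $\phi^*$ by $O(r^{-2})$. Taking reciprocals completes the proof. ∎

### B. Control Mechanism

Let $\kappa>1$. The follower passes through three stages. As soon as $\zeta_F=\zeta_L$, it leaves them and copies the leader.

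**Stage 1:** If $g>40$ initially, retreat until $g=10$.

**Stage 2:** Fly the shortest path until both $\phi_F=0$ and $g\ge0$. Then apply $u_F=-\kappa$ until $\phi_F=\phi_L$.

**Stage 3:** Turn out as fast as possible subject to $\phi_F\le\phi^d$, where
$$\Phi=\max\{\phi\in[0,\pi]:T(r_F,\phi)\le T_L\},\qquad \phi^d=\min\big\{\pi,\ \max\{\Phi,\ \phi_L+\sqrt{\epsilon g}\}\big\}.$$
Precisely, if this stage starts at $t_s$, the follower solves $\dot r_F=-\cos\phi_F$ together with Skorokhod's reflection formula [14]:
$$\phi_F(t)=Y(t)-\max_{t_s\le s\le t}\big(Y(s)-\phi^d(s)\big)_+,\qquad Y(t)=\phi_F(t_s)+\int_{t_s}^t\Big(\kappa+\frac{\sin\phi_F}{r_F}\Big)\mathrm ds. \tag{7}$$

**Remark 1.** The angle $\Phi$ is the desired bearing of [1], computed as if the follower had the leader's turn rate. It shrinks $g$ exponentially. The square-root term spends the remaining turn rate on removing $g$ altogether.

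### C. Convergence Analysis

**Theorem 2** (Sufficient advantage). *There is an absolute constant $C_0$ such that the above strategy is well defined and winning whenever, initially,*
$$T_F\le T_L,\qquad \bar T\ge C_0,\qquad \kappa-1\ge C_0\Lambda(\bar T).$$

*Proof.* **Step 1: The first two stages cost a bounded amount of range.** In Stage 1, $r_L>r_F>0$, so neither robot arrives, even if the stage never ends. Since $|\dot g|\le2$, it can end only on the radial leg, where $r_L+r_F$ is nondecreasing. This sum therefore loses at most $24$. At the end, $T_F\le r_F+2\pi\le r_L\le T_L$. Whether or not Stage 1 is used, Stage 2 thus begins with $T_F\le T_L$ and
$$|g|\le C,\qquad r_F\ge\bar T-C. \tag{8}$$

On the shortest path, $\dot T_F=-1\le\dot T_L$, so $T_F\le T_L$ persists. The initial turn takes at most $2\pi$. Afterwards, as long as $g<0$, (5) gives
$$|g|=T_F-r_L\le T(r_L,\phi_L)-T(r_L,0)\le C\phi_L^3 .$$
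Hence $\dot g=1-\cos\phi_L\ge c|g|^{2/3}$, and $g$ reaches zero in bounded time. The final turn takes at most $\pi$ and has $\dot g>0$. For large $C_0$, both ranges remain large during this bounded time. Unless the states already coincide, Stage 3 therefore begins with $g>0$, $d=0$ and (8).

**Step 2: Stage 3 is admissible while $g>0$ and $r_F>10$.** In this region $\Phi>0$, so (3) shows that $\phi^d$ is locally Lipschitz in $(t,r_F)$. The right side of (7) depends on $\phi_F$ only through time integrals. It is therefore a contraction in the supremum norm on short intervals. This yields a unique, nonanticipating, locally Lipschitz solution, which continues until $g\to0$ or $r_F\to10$.

Call $\phi_F=\phi^d$ *contact*. We always have $u_F\ge-\kappa$, with equality off contact. Off contact, therefore,
$$\dot d\ge\epsilon+(\sin\phi_F-\sin\phi_L)/r_F\ge\epsilon-|d|/10. \tag{9}$$
Since $\phi^d\ge\phi_L$, it follows that $d\ge0$ and $\dot g\le0$ throughout. Moreover, whenever $T(\zeta_F)\ge T_L$, (3) gives
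$$\Big(1-\frac4{r_F^2}\Big)g\le T_L-T(r_F,\phi_L)\le\int_{\phi_L}^{\phi_F}\partial_\phi T(r_F,\phi)\,\mathrm d\phi. \tag{10}$$

It remains to check $u_F\le\kappa$ in contact. One of the following three identities then holds, and each may be differentiated almost everywhere on the set where it holds.

*Case 1:* $\phi_F=\pi$. Then $u_F=0$.

*Case 2:* $T(\zeta_F)=T_L$. Since $\dot T_L\ge-1$ and $\phi_F>0$, (3) gives $u_F\le1$.

*Case 3:* $d=\sqrt{\epsilon g}$, with $\Phi\le\phi_F<\pi$. Here (10) gives $g\le3d$, so $d\le3\epsilon$ and $g\le9\epsilon$. Also $\dot d=\epsilon\dot g/(2d)\ge-\epsilon/2$. By (1),
$$u_F-u_L\le d/10+g/100+\epsilon/2\le\epsilon .$$

**Step 3: The follower keeps up whenever it is approaching.** Off contact $\dot\phi_F\ge1$. Unless the stage ends first, contact thus occurs at some $t_0\le t_s+\pi$, and (8) holds up to then. We claim that for $t\ge t_0$,
$$\phi_F<\pi/2\quad\Longrightarrow\quad T(\zeta_F)\ge T_L\quad\text{and}\quad d\ge\min\{\sqrt{\epsilon g},\epsilon\}. \tag{11}$$
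Let $s\le t$ be the last contact time. As $\phi_F$ increases on $[s,t]$, it is below $\pi/2$ there, and both inequalities hold at $s$. On $(s,t]$ we have $u_F=-\kappa$. The monotonicity of $a$ and (4) give $a_L\le a_F\le\pi$, so $T(\zeta_F)-T_L$ is nondecreasing by (3). By (9), $d(t)\ge\min\{d(s),\epsilon\}$. Since $g$ is nonincreasing, (11) follows.

**Step 4: The gap contracts.** If $t\geq t_0$ and $\phi_F<\pi/2$, multiply (10) by $\cos\phi_F$ and use $\cos\phi_F\le\cos\phi$ under the integral:
$$(1-4/r_F^2)\,g\cos\phi_F\le M(r_F)\int_{\phi_L}^{\phi_F}\sin\phi\,\mathrm d\phi=-M(r_F)\,\dot g .$$
Define $\Psi(r)=\int_{10}^r(1-4/s^2)M(s)^{-1}\mathrm ds$. The inequality says that $ge^{-\Psi(r_F)}$ is nonincreasing. This is also true when $\phi_F\ge\pi/2$, because then $\dot g\le0\le\dot r_F$. By Theorem 1, $\Psi=-\ln\Lambda+O(1)$. With (8), we obtain
$$g\le C\Lambda(\bar T)\,e^{\Psi(r_F)}. \tag{12}$$

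**Step 5: The gap closes before the follower nears its target.** Suppose that $t\ge t_0$, $g\le\epsilon$ and $\phi_F<\pi/2$. By (11), (10) and (5), $d\ge\sqrt{\epsilon g}$ and $g\le Cd\phi_F^2$. Also $-\dot g\ge c\,d\,\phi_F$. Hence
$$\dot g^2\ge c\,d\,g\ge c\,\epsilon^{1/2}g^{3/2},$$
so $(g/\epsilon)^{1/4}$ decreases at a rate of at least an absolute constant $c_1>0$. Once $g\le\epsilon$, the quantity $(g/\epsilon)^{1/4}-c_1r_F$ is therefore nonincreasing, whatever the value of $\phi_F$.

Put $R_1=11+1/c_1$. For large $C_0$, we have $r_F>R_1$ up to $t_0$, and (12) gives $g\le\epsilon$ if $r_F$ ever falls to $R_1$. After that, $r_F$ can lose at most $1/c_1$. Thus $r_F\ge11$ throughout Stage 3.

If the stage lasts forever, neither robot arrives. Otherwise $g\to0$ in finite time. Then $\phi^d-\phi_L\to0$, so the states coincide, and copying gives $\tau_F=\tau_L$. ∎

### D. Limits of All Control Laws

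The leader can switch to a direct approach at any moment. This threat limits how quickly the follower can give up a lead.

**Lemma 1.** *Let $1\le\kappa\le2$. Consider a winning pair with $g\ge0$, and put $G=g+2\pi\epsilon$.*

1. *If $r_F>2$ and $0<\phi_L<\pi$, then $\dot g\ge-G/K(\zeta_L)$.*
2. *If $0<\phi_L<\pi/2$ and $r_L\ge2\sin\phi_L$, then $\dot g\ge-\pi G/\big(r_L(1-\cos\chi_L)\big)$.*
3. *If $0<\phi_L<\pi/2$ and $r_L=2\sin\phi_L$, then $g\le\pi\epsilon$.*

*Proof.* Parts 1 and 2 are trivial if $d\le0$, so assume $d>0$ for them.

1) By (3) and (6), $T(r_L,\phi_F)\le T_F+G\le T(r_L,\phi_L)+G$. By Theorem 1,
$$G\ge\int_{\phi_L}^{\phi_F}K(r_L,\phi)\sin\phi\,\mathrm d\phi\ge-K(\zeta_L)\,\dot g .$$

2) Let $a,b,\chi$ refer to the leader. The follower must have a path of length $a+b$ from the origin, with initial heading $0$, to $r_Fe^{\mathrm i\phi_F}$. Project this path on the direction $a'=\max\{a,\phi_F\}\le\pi$. At time $s$, its heading makes an angle of at least $(a-\kappa s)_+$ with that direction. Since $a'-\phi_F=(\chi-d)_+$, integration gives
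$$r_F\cos\big((\chi-d)_+\big)\le a+b-\frac{a-\sin a}{\kappa}\le r_L\cos\chi+\pi\epsilon .$$
Thus $r_L[\cos((\chi-d)_+)-\cos\chi]\le G$. By (4), the bracket is concave in $d\in[0,\pi]$, so it is at least $d(1-\cos\chi)/\pi$. Now use $\dot g\ge-d$.

3) The leader can arrive along a circular arc of length $a=2\phi_L<\pi$. As in Schur's chord comparison, project the follower's path of this length on its tangent at the midpoint:
$$r_F\ge\int_{-a/2}^{a/2}\cos(\kappa s)\,\mathrm ds\ge r_L-\epsilon a^2/4\ge r_L-\pi\epsilon.\qquad∎$$

**Theorem 3** (Necessary advantage). *There is an absolute constant $C_1$ such that every winning pair with $\kappa\ge1$ and $T_L-T_F\ge C_1$ satisfies $\kappa-1\ge\Lambda(\bar T)/C_1$.*

*Proof.* Since $\Lambda$ is bounded, assume $\epsilon\le1$. Let $\bar r$ be the initial mean of the two ranges, so $|\bar r-\bar T|\le C$. For large $C_1$ we have $g(0)\ge24$, and hence $r_L(0)\ge\bar r+12$.

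The leader flies its shortest path to the state $(\bar r+10,0)$, which lies on the straight leg. This takes at most $r_L(0)+2\pi-\bar r-10$. At that moment $r_F\le\bar r+2\pi-10$, so $g>13$. The leader next turns out to the bearing $\phi^*$. This takes less than one time unit and leaves $g>11$. It then spirals.

Consider the spiral as long as $g\ge0$. While $r_L\ge8$, we have $\dot G\ge-G/K(r_L,\phi^*)$. For $r_F>2$ this is Lemma 1(1). For $r_F\le2$ it follows from $G\ge6$, $K<3$ and $\dot G\ge-2$. Since $\dot r_L=-\cos\phi^*$, integrating with Theorem 1 gives $G\ge c\Lambda(\bar T)$. The part with $r_L\le8$ is a fixed compact arc, on which Lemma 1(2) gives $\dot G\ge-CG$. It costs only a constant factor.

Either $g$ reaches zero, or the spiral ends and Lemma 1(3) applies. In both cases, $c\Lambda(\bar T)\le G\le3\pi\epsilon$ at that moment. ∎

**Remark 2.** Let $R(\kappa)$ be the infimum of those $R$ for which all pairs with $T_F\le T_L$ and $\bar T\ge R$ are winning. Theorems 2 and 3 give, as $\epsilon\downarrow0$,
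$$R(1+\epsilon)=\gamma^{-5/2}\ln\frac1\epsilon+\gamma^{-1/2}\ln\ln\frac1\epsilon+O(1).$$

Without an advantage, neither a long range nor a small initial mismatch helps.

**Theorem 4** (Rigidity). *If $\kappa=1$, a pair is winning if and only if $\zeta_F=\zeta_L$.*

*Proof.* Copying proves sufficiency. In Steps 1 and 3 below, constants may depend on the chosen leader path.

**Step 1: A winning pair with $r_L>2$ has $g\le0$.** Suppose $g>0$. After a brief move we may assume $0<\phi_L<\pi$. If $\phi_L\ge\pi/2$, the leader turns in until $\phi_L$ is slightly below $\pi/2$, keeping $r_L>2$. On this compact arc, $\dot g\ge-Cg$ while $g\ge0$. Indeed, Lemma 1(1) applies if $r_F>2$, and otherwise $g$ is bounded away from zero. The leader then spirals, and Lemma 1(2) again gives $\dot g\ge-Cg$. So $g>0$ at the end of the spiral, contradicting Lemma 1(3).

**Step 2: For some $\phi_0>0$, a winning pair with $r_L>4$ and $\phi_L<\phi_0$ has $\zeta_F=\zeta_L$.** Take $\phi_0\le1$, and let $u_L=-1$ on $[0,1]$. Then $r_L>3$ and $t\le\phi_L(t)\le7/3$. Step 1 gives $g\le0$, and $T_F\le T_L$ then gives $d\le0$. By (1),
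$$\dot d\le\frac{\sin\phi_F-\sin\phi_L}{r_L}\le\frac{|d|}3,\qquad \dot g=2\sin\frac{|d|}2\,\sin\frac{\phi_L+\phi_F}2\ge c\,t\,|d| .$$
Thus $|d(t)|\ge e^{-1/3}|d(0)|$, and $g(1)\le0$ forces $|g(0)|\ge c|d(0)|$. On the other hand, $T_F\le T_L$, (3) and (5) give $|g(0)|\le C\phi_0^2|d(0)|$. For small $\phi_0$, both differences vanish.

**Step 3: The leader can reach this region while keeping the states distinct.** Suppose that a pair of distinct states has a winning strategy, and fix that strategy. After a brief move, the states are still distinct and $\zeta_L$ lies in the strip $U=\{r>0,\ 0<\phi<\pi\}$.

Flying straight and then turning in leads within $U$ to the open set $\{r>4,\ 0<\phi<\phi_0\}$. Approximate the straight leg by rapid alternation. This gives a plan with the same properties that consists of finitely many arcs $u_L=\pm1$. Inserting further arcs of sufficiently small total duration preserves these properties and keeps $\zeta_L$ in a fixed compact subset of $U$.

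While the two states are close, (1) takes the form
$$\dot g=-\alpha d,\qquad \dot d=\beta_1g+\beta_2d+(u_L-u_F),$$
with time-dependent coefficients satisfying $c\le\alpha\le1$ and $|\beta_j|\le C$. If $u_L=\sigma\in\{\pm1\}$, then $\sigma(u_L-u_F)\ge0$. The homogeneous solution with $(g,d)=(0,1)$ at a given time has $g>0$ for a uniform interval before that time. Variation of constants therefore gives $\eta>0$ with the following property.

> (S) If $u_L\equiv\sigma$ on $[t,t_1]$, $t_1-t\le\eta$, and the states coincide at $t_1$ but not at $t$, then $\sigma g(t)<0$.

Cut the plan into arcs of duration at most $\eta$, and treat them in order. Suppose an arc $u_L=\sigma$ starts with distinct states and would produce a first coincidence at $t_1$. By (S), $\sigma g<0$ before $t_1$. Since $g(t_1)=0$, the quantity $-\dot g/g=\alpha d/g$ is unbounded above near $t_1$. Choose a time close to $t_1$ at which $w=g/d$ is positive and arbitrarily small, and insert an arc $u_L=-\sigma$ there.

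On the inserted arc, $u_L-u_F$ is zero or has the sign of $d$. While $0\le w\le1$, it follows that
$$\frac{\mathrm d}{\mathrm dt}|d|\ge-C|d|,\qquad \dot w\le-c+Cw .$$
So $g$ reaches zero after an arbitrarily short time, with $d\ne0$. The leader then resumes the interrupted arc, and (S) excludes a coincidence on its remainder.

Each arc needs at most one insertion. The leader thus completes the plan with distinct states, contradicting Step 2. ∎

**Theorem 5** (Less agile follower). *Let $0<\kappa<1$ and $0\le\delta<\pi\min\{1,1/\kappa-1\}$. From no initial pair can a strategy guarantee $|\tau_F-\tau_L|\le\delta$ against every leader that arrives. In particular, no pair is winning.*

*Proof.* The leader retreats to a large range, turns in, and flies straight to $(\sqrt8,0)$. It then applies $u_L=-1$. The center of this turn is at distance $3$ from the target, so the leader reaches $(2,\pi/2)$. It holds that state with $u_L=1/2$.

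From then on, it can at any moment arrive in time $\pi$ along a half circle. The follower must therefore always have a path to its target of some length $\ell\in[\pi-\delta,\pi+\delta]$. The values $\kappa\ell$ lie in a compact subset of $(0,\pi)$. Projecting this path on the current heading gives
$$r_F\cos\phi_F\ge\int_0^\ell\cos(\kappa s)\,\mathrm ds=\frac{\sin\kappa\ell}{\kappa}\ge m$$
for some $m=m(\kappa,\delta)>0$. Hence $\frac{\mathrm d}{\mathrm dt}r_F^2\le-2m$ forever, which is impossible. ∎

**Remark 3** (Teams). A team with one uncooperative member can guarantee simultaneous arrival exactly when each other member forms a winning pair with it, since the followers' motions do not interact. The followers need only the scalar signal $r_L(\cdot)$ and the constant $\bar\omega_L$, because $\phi_L=\arccos(-\dot r_L)$. Any connected graph that relays this signal exactly and without delay therefore suffices, and the constants do not depend on the team size.

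## IV. Examples

We report no simulations, but the theorems apply directly to the teams of [1]. The conclusions concern a member that leaves the protocol, so they do not conflict with the cooperative results reported there.

In the first two groups of the first simulation of [1], five robots have equal turn rates, equal distances to their targets and different speeds. Their normalized ranges therefore differ. By Theorem 4, none of them can guarantee to arrive with any other that steers freely.

In the other two groups, $\bar\omega_i=1+0.25(i-1)$ rad/s. By Theorem 5, robot 1 is the only member that the whole team could follow. By Theorem 2, the team can follow it from any start at which its virtual time is the largest and is sufficiently large.

In the first flight experiment of [1], the turn rates are $2$ and $1$ rad/s. If the more agile vehicle steers freely, Theorem 5 shows that the other cannot guarantee any timing tolerance below $\pi/2$ seconds, regardless of speeds and distances.

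## V. Conclusion and Future Work

Unless it starts as an exact copy, a robot can guarantee to arrive together with a freely steering teammate only if its maximum turn rate is strictly larger. Speed enters only through the normalization of range. With a sufficient constant head start and at long range, the advantage required is of order $\bar T^{\gamma^2}e^{-\gamma^{5/2}\bar T}$. A modified virtual-time law attains this order, and a leader that spirals in at the bearing $\arccos(1/\gamma)$ shows that no law does better.

The constants $C_0$ and $C_1$ have not been optimized, and the exact winning set for $\kappa>1$ near the targets remains open. Other open cases include prescribed terminal headings and delayed or noisy observation with a timing tolerance.
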